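# Chase termination for a single dependency

Claude

*Autonomous unpublished manuscript*

## Abstract

Grahne and Onet showed that it is undecidable whether the core chase with a given set of tuple generating dependencies (tgd's) terminates on all instances. The problem is now known to be $\Pi^0_2$-complete. We determine how small a single constant-free tgd can be made, in arity and in number of head atoms, before the problem becomes decidable. The body is not restricted.

Termination is undecidable already for one tgd with one head atom over one ternary relation. In this case it is RE-complete, and the same holds for the standard and the semi-oblivious chase. With two head atoms over one ternary relation, core chase termination is $\Pi^0_2$-complete. Over binary relations it is in PTIME for one head atom, undecidable for two, and $\Pi^0_2$-complete for three. It is also $\Pi^0_2$-complete for one tgd over a single binary relation, with a fixed head of thirteen atoms.

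**Keywords:** chase, termination, universal models, undecidability.

## 1. Introduction

The chase began as a test for the implication of data dependencies [15]. Today it is also a basic tool in data exchange [6] and in query answering under ontologies [1]. Its input is an instance and a set of tgd's, that is, of sentences

$$\forall \bar x,\bar y\;\big(\alpha(\bar x,\bar y)\rightarrow\exists\bar z\;\beta(\bar x,\bar z)\big)$$

whose body $\alpha$ and head $\beta$ are conjunctions of atoms. The chase repairs violations by adding atoms, and it may go on doing so forever. Among its variations the core chase is the one that stops most often: it stops exactly when a finite universal model exists [5].

The main theorem of Grahne and Onet [9] is that termination of the core chase on all instances is undecidable. Their preprint classifies the problem as coRE-complete. The correct classification, from the journal version [10], is $\Pi^0_2$-complete; see also [4]. Later work settled the other chase variations [4, 7] and obtained undecidability for narrower families of dependency sets [2, 14]. All these reductions use many tgd's. Some of them simulate a machine, and in [9] others deal with instances that do not describe a computation.

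We ask what happens when there is only one tgd. This restriction is mild as long as the head is unbounded, because tgd's can be conjoined. We therefore also count the atoms of the head. The table gives our results on core chase termination on all instances, for one constant-free tgd with at most $k$ head atoms over relations of arity at most $a$.

| | $k=1$ | $k=2$ | $k\ge 3$ |
|---|---|---|---|
| $a=1$ | always terminates | always terminates | always terminates |
| $a=2$ | PTIME | undecidable (RE-hard) | $\Pi^0_2$-complete |
| $a\ge3$ | RE-complete | $\Pi^0_2$-complete | $\Pi^0_2$-complete |

This locates the border of decidability for all $a$ and $k$. It also gives the degree of every undecidable case except $a=k=2$. The lower bounds in the last row use one relation symbol, and those in the middle row use two. A single binary symbol suffices if the head may have thirteen atoms.

Single rules are known to be hard for other problems, among them query entailment [1], Datalog evaluation [8] and Datalog boundedness [16]. We borrow from [1, 8] the idea of letting one rule interpret a table of rules. In our setting the instance is arbitrary, so it may contain several overlapping tables with false entries, and the reduction has to work regardless. We know of no earlier undecidability result for chase termination with a single tgd.

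### Paper outline

Section 2 fixes the notation. Section 3 shows that four termination classes coincide for a tgd with one head atom, and settles the decidable cases. Section 4 states the undecidability results and explains the two reductions. Section 5 concludes. The reductions are proved in full in the Appendix.

## 2. Preliminaries

**Instances and homomorphisms.** A *structure* is a set of relational atoms over constants and nulls, and an *instance* is a finite structure. We write $\mathit{dom}(J)$ for the set of elements of $J$. Homomorphisms preserve atoms and fix constants. A *match* of a conjunction of atoms in $J$ is an assignment to its variables that sends every atom into $J$.

**Tuple generating dependencies.** All tgd's in this paper are constant-free. The *frontier* of a tgd consists of the variables shared by its body and its head. A *model* of $I$ and $\Sigma$ is a structure that satisfies $\Sigma$ and admits a homomorphism from $I$. A *universal model* is a finite model that has a homomorphism into every model, finite or infinite.

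**The chase.** To *fire* a tgd on a match of its body is to add its head, with fresh nulls for the existential variables. The *semi-oblivious* chase fires each tgd once for every tuple of frontier values that extends to a match of the body. Its limit $\mathit{Ch}(I,\Sigma)$ is unique up to the names of the nulls. It is a model of $I$ and $\Sigma$, and it maps into every model. The *standard* chase fires only when the head is not yet satisfied. The *core* chase performs all such firings in parallel and then takes the core.

**Termination classes.** Following [9], $\mathsf{CT}^{\star}_{\forall\forall}$ is the class of sets $\Sigma$ for which, on every instance, all fair sequences of the $\star$-chase are finite. For $\mathsf{CT}^{\star}_{\forall\exists}$, one terminating sequence per instance suffices. We identify a tgd $\xi$ with $\{\xi\}$. The *critical instance* $I_c$ has one atom $P(c,\dots,c)$ for each relation symbol $P$. We rely on three published facts.

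**Theorem 1.**

1. *The core chase with $\Sigma$ terminates on $I$ if and only if $I$ and $\Sigma$ have a universal model* [5].
2. *$\Sigma\in\mathsf{CT}^{\mathsf{sobl}}_{\forall\forall}$ if and only if $\mathit{Ch}(I_c,\Sigma)$ is finite* [17].
3. $\mathsf{CT}^{\mathsf{sobl}}_{\forall\forall}\subseteq\mathsf{CT}^{\mathsf{std}}_{\forall\forall}\subseteq\mathsf{CT}^{\mathsf{std}}_{\forall\exists}\subseteq\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ [9].

The class $\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ is in $\Pi^0_2$, since membership says that an algorithm halts on every input.

## 3. Termination classes for small heads

The inclusions in Theorem 1 are strict in general. Even the single tgd $R(x)\rightarrow\exists z\,R(z),S(x)$ separates the last two classes [9]. With one head atom the differences disappear. We call a tgd *simple* if its head is one atom, or is $\exists z\,A(x,z),B(y,z)$ with distinct symbols $A,B$ and distinct frontier variables $x,y$.

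**Theorem 2.** *A simple tgd $\xi$ belongs to all four classes of Theorem 1 if $\mathit{Ch}(I_c,\xi)$ is finite, and to none of them otherwise. For simple tgd's, membership in these classes is therefore in RE.*

*Proof:* Let $K=\mathit{Ch}(I_c,\xi)$. By Theorem 1 it suffices to show that $\xi\in\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ makes $K$ finite. The first firing is on the tuple $\bar c=(c,\dots,c)$. Let $I_1$ be its result. From now on we regard the nulls of $I_1$ as constants, both in $I_1$ and in $K$.

If $\xi$ is fired on $\bar a\ne\bar c$, then the head has only one match in $K$ that extends $\bar a$. For a one-atom head, this is because every added atom displays the tuple on which it was fired. For the two-atom head, it is because every element is the second argument of exactly one $A$-atom and exactly one $B$-atom. By induction along the chase, every endomorphism of $K$ that fixes $\mathit{dom}(I_1)$ is the identity.

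Let $U$ be a universal model of $I_1$ and $\xi$. The structure $K$ is a model obtained from $I_1$ by firings, so there are homomorphisms $K\to U\to K$. Their composition is the identity, and hence $K$ is finite. ∎

Larroque and Manière [14] also pass from the critical instance to the core chase by preventing a collapse onto $c$. They arrange this in their particular dependencies. For simple tgd's one firing is enough.

We can now settle the decidable entries of the table.

**Proposition 1.**

1. *Every set of tgd's over unary relations is in $\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$.*
2. *For one tgd whose head is one atom of arity at most two, membership in $\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ is in PTIME.*

*Proof:* For part 1, restrict $\mathit{Ch}(I,\Sigma)$ to $\mathit{dom}(I)$ and one new null for each combination of relation symbols that holds of a new null. The result is a finite retract of the chase. A retract of a model is a model, so it is a universal model.

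For part 2, the chase is finite if the frontier is empty or there is no existential variable. Otherwise, reversing $E$ if necessary, the head is $\exists z\,E(x,z)$. The chase of $I_c$ then adds an $E$-path $c=d_0,d_1,\dots$. It creates $d_{i+1}$ exactly when the body has a match with $x=d_i$ in the part built up to $d_i$.

We claim that the path is infinite if and only if the connected component of $x$ in the body meets two conditions:

- it contains only $E$-atoms;
- its variables have integer levels $\ell\le0$ with $\ell(x)=0$ and $\ell(v)=\ell(u)+1$ for each atom $E(u,v)$.

Given such levels, we send $v$ to $d_{\max(0,\,i+\ell(v))}$ and all other components to $c$. This is a match for every $i$. Conversely, when $i$ exceeds the number of variables, a match of the component avoids $c$, which yields both conditions. The conditions can be tested by a graph search, and Theorem 2 applies. ∎

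## 4. Undecidability of termination

For finite sets of tgd's, with no bound on their number, the following is known.

**Theorem 3.**

1. *$\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ and $\mathsf{CT}^{\mathsf{std}}_{\forall\exists}$ are $\Pi^0_2$-complete* [10].
2. *$\mathsf{CT}^{\mathsf{sobl}}_{\forall\forall}$ is RE-complete* [7, 17], *and it remains undecidable for sets of single-head tgd's over binary relations* [2].
3. *$\mathsf{CT}^{\mathsf{std}}_{\forall\forall}$ is $\Pi^1_1$-complete* [4].
4. *All four problems remain undecidable within a recursive class of sets of tgd's for which query entailment is decidable* [14].

### 4.1 One head atom

Our first result makes all four problems undecidable for the smallest head that Proposition 1 leaves.

**Theorem 4.** *Membership in each of $\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$, $\mathsf{CT}^{\mathsf{std}}_{\forall\exists}$, $\mathsf{CT}^{\mathsf{std}}_{\forall\forall}$ and $\mathsf{CT}^{\mathsf{sobl}}_{\forall\forall}$ is RE-complete for single constant-free tgd's of either of the following forms:*

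1. *$\alpha\rightarrow\exists z\,R(x,y,z)$, where $R$ is the only relation symbol;*
2. *$\alpha\rightarrow\exists z\,A(x,z),B(y,z)$, where $A$ and $B$ are the only relation symbols.*

The proof is in Appendix A. The elements of the chase of $I_c$ are finite binary trees. The body can require that certain subtrees are equal, that others are empty, and that earlier trees exist with prescribed subtrees. Viewing a tree as a set of words, we use these requirements to run a word rewriting system forwards and backwards. If a given Turing machine halts, every long word leads to a forbidden one, and only finitely many trees are built.

### 4.2 Two or more head atoms

By Theorem 2, one head atom cannot give $\Pi^0_2$-hardness. The next theorem shows that two can.

**Theorem 5.** *Membership in $\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ is $\Pi^0_2$-complete for single constant-free tgd's under each of the following restrictions:*

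1. *the schema is two binary symbols, and the head is $\exists z\,L(p,z),A(x,z),A(v,y)$;*
2. *the schema is one ternary symbol, and the head is $\exists z\,R(p,x,z),R(h,v,y)$;*
3. *the schema is one binary symbol, and the head is a fixed conjunction of thirteen atoms.*

The proof is in Appendix B. One tgd grows chains of nulls that are labelled by elements of the instance. On an infinite chain the labels must repeat at some distance $n$, whatever the instance looks like. A second tgd computes a set $H$ of distances, and folds the chain back onto itself if $n\in H$. Thus every infinite chain is folded if $H$ contains all positive integers. If $H$ is finite, a long cycle of labels gives a chain that is never folded.

The two tgd's are then made into one. Their *conjunction* is formed by renaming their variables apart, conjoining the bodies and conjoining the heads.

**Lemma 1.** *Let $\xi$ be the conjunction of the two tgd's of a set $\Sigma$. If both bodies have a match in $I$, then $I$ has the same models with $\xi$ as with $\Sigma$. Otherwise $I$ is a universal model of $I$ and $\xi$.*

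*Proof:* In the first case, both bodies have a match in every structure into which $I$ maps, and such a structure satisfies $\xi$ if and only if it satisfies $\Sigma$. In the second case $I$ satisfies $\xi$ vacuously. ∎

## 5. Conclusions

The undecidability discovered by Grahne and Onet is present already in one tgd with one ternary head atom, and a second head atom gives the full complexity of the general core chase problem. For single constant-free tgd's we have found all bounds on arity and head size under which core chase termination is decidable. We have not determined the exact degree for two head atoms over binary relations, where the problem is RE-hard and in $\Pi^0_2$. Nor do we claim that thirteen atoms are needed over a single binary relation.

## Appendix A. Proof of Theorem 4

We reduce from the halting problem on the blank tape. Running a machine in both directions by means of equations between subterms is an idea from the undecidability proof for semi-unification [13]. The treatment of backward steps goes back to Post [19], and the keeping of a history to Bennett [3].

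**The rewriting system.** Let $M$ be a deterministic Turing machine that never moves left of cell $0$. Its configuration after $i$ steps is a word $w_i$ of length $i+1$ over an alphabet $\Gamma_0$ of tape symbols and state–symbol pairs. The blank is $\square$. A letter is *halting* if it contains the halting state.

Put $\Gamma_1=\Gamma_0\cup\{\triangleright\}$ and $\Gamma=\Gamma_1\cup\{\triangleleft\}$. From $M$ we compute a function $\delta:\Gamma_1^3\to\Gamma_1$ with the following property. If $w_i$ has no halting letter, then applying $\delta$ to the successive three-letter factors of $\triangleright\triangleright w_i\square\square$ gives $\triangleright w_{i+1}$.

Let $\gamma$ range over $\Gamma^2\cup\Gamma^3$. The alphabet $\Lambda$ has a new letter $\overline a$ for each $a\in\Gamma_1$ and a new letter $\overline\gamma$ for each $\gamma$. The set $Q$ of *states* consists of $q_0$, all $s_\gamma$, all $r_\gamma$, and all $[a,b]$ with $a,b\in\Gamma_1$. The state $[a,b]$ is *final* if $b$ is halting. In the following rules $e\in\Gamma_0$ and $[a,b]$ is not final.

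$$
\begin{array}{lrcll}
(1)& q_0\,\gamma&\to& s_\gamma\triangleright w_0\,\triangleleft &(|\gamma|=3)\\
(2)& s_\gamma\,\triangleright&\to&\overline\gamma\,[\triangleright,\triangleright]\\
(3)& [a,b]\,e&\to&\overline{\delta(a,b,e)}\,[b,e]\\
(4)& [a,b]\triangleleft\gamma&\to& r_\gamma\,\delta(a,b,\square)\,\delta(b,\square,\square)\,\triangleleft&(|\gamma|=2)\\
(5)& \overline e\,r_\gamma&\to& r_\gamma\,e\\
(6)& \overline\triangleright\,r_\gamma&\to& s_\gamma\,\triangleright
\end{array}
$$

From here on, a *configuration* is a word in $\Lambda^*Q\Gamma^*$. The rules preserve length, and every configuration has at most one successor. Let $\sim$ be the equivalence on configurations generated by the rewriting steps.

**Lemma 2.**

1. *If $M$ halts, there is an $n$ such that every $q_0v$ with $v\in\Gamma^n$ rewrites to a configuration with a final state.*
2. *If $M$ does not halt and $v\in\Gamma^*$, then the $\sim$-class of $q_0v$ contains no configuration with a final state, and no $q_0v'$ with $v'\neq v$.*

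*Proof:* If $w_i$ has no halting letter and $|\gamma'|=2$, then rules (2)–(6) give

$$\eta\,s_\gamma\triangleright w_i\triangleleft\gamma'u\;\to^*\;\eta\,\overline\gamma\,s_{\gamma'}\triangleright w_{i+1}\triangleleft u .$$

If $w_i$ has a halting letter, rules (2) and (3) lead to a final state. This proves part 1, with $n=2i+3$ when $M$ halts after $i$ steps.

Suppose that $M$ does not halt. Then $q_0v$ rewrites to an irreducible configuration. If $|v|<3$, this is $q_0v$ itself. Otherwise it is $\overline{\gamma_0}\cdots\overline{\gamma_i}\,\eta\,[a,b]\triangleleft u$, where $\eta$ consists of barred letters of $\Gamma_1$, $|u|<2$ and $v=\gamma_0\cdots\gamma_iu$. In both cases it determines $v$, and its state is not final.

Successors are unique, so all members of the class rewrite to this same irreducible configuration. Since configurations with a final state are irreducible, part 2 follows. ∎

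**Trees and codes.** A *tree* is a finite, possibly empty, prefix-closed set of words. We put $t/u=\{v: uv\in t\}$.

Let $\Delta=Q\cup\Gamma$. Give each $a\in\Delta$ its own *codeword* $\kappa(a)$ of the form $110\,b_10\,b_20\cdots b_r0$, where the $b_i$ are bits and all codewords have the same length $m$. Extend $\kappa$ to words. In a word $\kappa(w)$ the factor $11$, and hence any codeword, occurs only at offsets divisible by $m$. We call the following binary words *forbidden*:

- the words of length $2m$ that have no codeword as a factor;
- the words $\kappa(a)u$ with $a\in\Delta$, $|u|=m$ and $u\notin\kappa(\Gamma)$;
- the words $\kappa(q)$ with $q$ final.

**The tgd.** Take the names $x$, $y^\lambda$ for $\lambda\in\Lambda$, and $y^b$ for $b\in\Gamma$. For each name $y$ in this list, take variables $y_w$ for the binary words $w$ with $|w|\le4m$, and atoms $R(y_{w0},y_{w1},y_w)$ for $|w|<4m$.

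The head of $\xi_M$ is $\exists x_\varepsilon\,R(x_0,x_1,x_\varepsilon)$. The body consists of all the other atoms, together with $R(x_w,x_w,x_w)$ for each forbidden $w$. In the body we identify

- $x_{\kappa(qu)}$ with $x_{\kappa(q'u')}$, for each rule $qu\to q'u'$ of type (1) or (4);
- $y^\lambda_{\kappa(p)}$ with $x_{\kappa(qb)}$, for each remaining rule, which has the form $qb\to\lambda p$ or $\lambda p\to qb$;
- $y^b_{\kappa(q_0)}$ with $x_{\kappa(b)}$, for each $b\in\Gamma$.

We name the elements of $\mathit{Ch}(I_c,\xi_M)$ by binary trees. The constant $c$ is $\emptyset$, and the null created for $(t_0,t_1)$ is $\{\varepsilon\}\cup0t_0\cup1t_1$. At every stage the elements are closed under $t\mapsto t/u$, and the atoms are exactly the $R(t/0,t/1,t)$ for the elements $t$. In particular, $R(t,t,t)$ holds only for $t=\emptyset$.

The domain $\mathcal T$ of the chase is therefore the least set that contains $\emptyset$ and contains every tree $t$ for which $t/0,t/1\in\mathcal T$ and the following hold.

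- **(C0)** The tree $t$ contains no forbidden word.
- **(C1)** We have $t/\kappa(qu)=t/\kappa(q'u')$ for each rule $qu\to q'u'$ of type (1) or (4).
- **(C2)** For each $\lambda\in\Lambda$ there is $t^\lambda\in\mathcal T$ with $t^\lambda/\kappa(p)=t/\kappa(qb)$ for all rules $qb\to\lambda p$ and $\lambda p\to qb$.
- **(C3)** For each $b\in\Gamma$ there is $t^b\in\mathcal T$ with $t^b/\kappa(q_0)=t/\kappa(b)$.

Every member of $\mathcal T$, including $\emptyset$, satisfies (C0)–(C3).

**Lemma 3.** *If $M$ halts, then $\mathcal T$ is finite.*

*Proof:* Take $n$ from Lemma 2, and suppose that a tree in $\mathcal T$ contains a word of length $(n+3)m$. Every factor of this word belongs to a tree in $\mathcal T$, so none is forbidden. Thus a codeword occurs within its first $2m$ letters and is followed by $n+1$ codewords from $\kappa(\Gamma)$. Hence some tree in $\mathcal T$ contains $\kappa(bv)$ with $b\in\Gamma$ and $v\in\Gamma^n$.

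By (C3), some $t_\varepsilon\in\mathcal T$ contains $\kappa(q_0v)$. Using (C2), choose $t_{\eta\lambda}=(t_\eta)^\lambda$ for all $\eta\in\Lambda^*$ and $\lambda\in\Lambda$. Call a configuration $\eta qu$ *present* if $\kappa(qu)\in t_\eta$. Then $q_0v$ is present, and by (C1) and (C2) the successor of a present configuration is present. So a configuration with a final state is present, which contradicts (C0).

The trees in $\mathcal T$ therefore have bounded height. ∎

**Lemma 4.** *If $M$ does not halt, then $\mathcal T$ is infinite.*

*Proof:* For a tree $t$ over $\Delta$, let $\kappa[t]$ be the set of prefixes of the words $\kappa(w)$ with $w\in t$. Then $\kappa[t]/\kappa(u)=\kappa[t/u]$. Call $t$ *legal* if its words contain no final state, and contain states only as first letters. We first prove:

$(*)$ If $t$ is legal, $\kappa[t/a]\in\mathcal T$ for all $a\in\Delta$, and $\kappa[t]$ satisfies (C1)–(C3), then $\kappa[t]\in\mathcal T$.

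No word of $\kappa[t]$ has a forbidden factor, so every tree $\kappa[t]/u$ satisfies (C0). If $|u|=m$, this tree is empty or is some $\kappa[t/a]$. If $0<|u|<m$, it contains no codeword, so it satisfies (C1)–(C3) with empty witnesses. Downward induction on $|u|$ gives $(*)$.

We now show by induction on $h$ that $\kappa[t]\in\mathcal T$ for every tree $t\subseteq\Gamma^{<h}$. For $h=0$ the tree is empty. Assume the claim for $h$.

Fix a tree $t\subseteq\Gamma^{<h}$. For $\eta\in\Lambda^*$, let $t_\eta$ be the set of prefixes of the words $qu$ such that $\eta qu\sim q_0v$ for some $v\in t$. By Lemma 2, each $t_\eta$ is legal and $t_\varepsilon/q_0=t$. Since $\sim$ preserves length, $t_\eta/a\subseteq\Gamma^{<h}$ for all $a\in\Delta$, and $t_\eta=\emptyset$ when $|\eta|\ge h$.

A step $\eta qu\to\eta'q'u'$ remains a step when the same word of $\Gamma^*$ is appended to both sides. Hence $qu\in t_\eta$ if and only if $q'u'\in t_{\eta'}$. This gives the equalities of (C1) and (C2) for $\kappa[t_\eta]$, with the witnesses $\kappa[t_{\eta\lambda}]$. Condition (C3) holds with empty witnesses. By $(*)$ and downward induction on $|\eta|$, all the trees $\kappa[t_\eta]$ are in $\mathcal T$. In particular, some member of $\mathcal T$ has the subtree $\kappa[t]$ at $\kappa(q_0)$.

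Finally let $t'\subseteq\Gamma^{<h+1}$ be a tree. Applying the above to each $t'/b$ gives (C3) for $\kappa[t']$. Conditions (C1) and (C2) hold because $t'$ contains no states. By $(*)$ we get $\kappa[t']\in\mathcal T$. ∎

*Proof of Theorem 4:* By Lemmas 3 and 4, $\mathit{Ch}(I_c,\xi_M)$ is finite if and only if $M$ halts. Part 1 follows from Theorem 2.

For part 2, replace each atom $R(u,v,w)$ of $\xi_M$ by $A(u,w),B(v,w)$. At every stage of the chase of the critical instance, this conjunction holds exactly when $u=w/0$ and $v=w/1$. So the domain of the chase is again $\mathcal T$, and Theorem 2 applies. ∎

## Appendix B. Proof of Theorem 5

We use counter machines with counters $0,\dots,k-1$, where $k\geq 2$. The input is placed in counter $0$, and the other counters start at zero. An instruction either halts, or increments a counter, or tests a counter for zero and decrements it if it is positive. It is $\Pi^0_2$-complete to decide whether such a machine $M$ halts on infinitely many inputs [18, 20].

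**Sets of integers.** A *system* is a finite set of inclusions $X\supseteq\varphi$. Here $X$ is an unknown subset of $\mathbb Z$, and $\varphi$ is built from unknowns and singletons by intersection and by elementwise sum and difference. These operations are monotone, so there is a least solution. The *value* of an unknown is its value in that solution.

The computational power of such systems is due to Jeż and Okhotin [12], and the first step below is Jeż's grammar for the powers of four [11]. We include a proof of the form that we need.

**Lemma 5.** *From $M$ one can compute a system with an unknown $H$ whose value is the set of all positive integers if $M$ halts on infinitely many inputs, and is a finite set of positive integers otherwise.*

*Proof:* Take $S_i\supseteq\{i\}$ for $i=1,2,3,6$, and

$$
\begin{aligned}
S_1&\supseteq(S_1+S_3)\cap(S_2+S_2), & S_2&\supseteq(S_1+S_1)\cap(S_2+S_6),\\
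S_3&\supseteq(S_1+S_2)\cap(S_6+S_6), & S_6&\supseteq(S_1+S_2)\cap(S_3+S_3).
\end{aligned}
$$

The value of $S_i$ is $\{i\cdot4^a:a\ge0\}$. Indeed, from $4^a$, $2\cdot4^a$ and $3\cdot4^a$ the inclusions generate, in turn, $4^{a+1}$, $6\cdot4^a$, $2\cdot4^{a+1}$ and $3\cdot4^{a+1}$.

Conversely, these four sets satisfy the inclusions. In the second sum of each inclusion, two terms with the same exponent add up to a member of the left side. Two terms with different exponents give a number outside the first sum, as the multisets of nonzero base-4 digits show:

| | first sum | second sum, different exponents |
|---|---|---|
| $S_1$ | 1 or 1,3 | 2,2 |
| $S_2$ | 2 or 1,1 | 2,3 or 1,2,2 |
| $S_3$ | 3 or 1,2 | 1,2,3 or 1,1,2,2 |
| $S_6$ | 3 or 1,2 | 3,3 |

Next, for $1\le r<k$ and $0\le j<k$, take

$$
\begin{gathered}
D_1\supseteq S_3,\qquad D_{r+1}\supseteq(D_r+D_1)\cap(S_1-S_1),\\
P_j\supseteq\{4^j\},\qquad P_j\supseteq(P_j+D_k)\cap S_1,\qquad F_j\supseteq D_k\cap(P_j-P_j).
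\end{gathered}
$$

Two equal sums of powers of four, neither of which repeats a power more than three times, have the same multiset of exponents. In particular, their exponents have the same total. Therefore

- $4^{a+r}-4^a+4^{b+1}-4^b=4^c-4^d$ forces $c=d+r+1$;
- $4^b+4^{a+k}-4^a=4^c$ forces $c=b+k$;
- $4^{a+k}-4^a=4^c-4^d$ forces $d=a$.

It follows that the values are contained in

$$D_r=\{4^{a+r}-4^a\},\quad P_j=\{4^a:a\equiv j\},\quad F_j=\{4^{a+k}-4^a:a\equiv j\},$$

where $a\ge0$ and congruences are modulo $k$. Telescoping sums show that all these numbers are generated.

Encode the counter contents $(n_0,\dots,n_{k-1})$ by $\sum_j4^{kn_j+j}$. The set of codes is $C=P_0+\dots+P_{k-1}$. Replacing $P_j$ by $\{4^j\}$ gives the set $Z_j$ of codes with $n_j=0$. Comparing exponents once more, two codes satisfy $c'-c\in F_j$ exactly when $c'$ arises from $c$ by incrementing counter $j$. For each instruction $q$ take

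- $X_q\supseteq C$, if $q$ halts;
- $X_q\supseteq(X_{q'}-F_j)\cap C$, if $q$ increments counter $j$ and goes to $q'$;
- $X_q\supseteq X_{q'}\cap Z_j$ and $X_q\supseteq(X_{q''}+F_j)\cap C$, if $q$ goes to $q'$ when counter $j$ is zero, and otherwise decrements it and goes to $q''$.

The value of $X_q$ is the set of codes from which $M$ halts when started at $q$. Finally, with $q_0$ the first instruction, take $N\supseteq\{1\}$, $N\supseteq N+\{1\}$ and

$$H\supseteq\big((X_{q_0}\cap Z_1\cap\dots\cap Z_{k-1})-N\big)\cap N .$$

Then $H$ consists of the positive integers that lie below the code of some input on which $M$ halts. ∎

Add an unknown $V$ with $V\supseteq H-\{2\}$, and unknowns $\mathbf 0,\mathbf 1$ with $\mathbf 0\supseteq\{0\}$ and $\mathbf 1\supseteq\{1\}$. Write

$$\langle X_1,X_2,X_3,X_4\rangle=\big((X_2-X_1)\cap(X_4-X_3)\big)+\{1\},$$

and let $\langle X_1,X_2\rangle$ stand for $\langle X_1,X_2,X_1,X_2\rangle$. We have

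$$X\cap X'=\langle\mathbf 1,X,\mathbf 1,X'\rangle,\quad X-X'=\langle\langle\mathbf 0,X'\rangle,X\rangle,\quad X+X'=X-(\mathbf 0-X').$$

Moreover $X=X\cap X$, and every singleton can be built from $\mathbf 0$ and $\mathbf 1$. After naming subexpressions by new unknowns, we may thus assume that all inclusions, other than the two for $\mathbf 0$ and $\mathbf 1$, have the form $X\supseteq\langle X_1,X_2,X_3,X_4\rangle$.

**Two tgd's.** We first work over a schema with binary symbols $L,A,G$, a unary symbol $B$ and a five-ary symbol $T$. We read $L(p,x)$ as "$x$ has label $p$", and we abbreviate $T(p,q,q',q,q')$ to $T(p,q,q')$.

The *registers* are the unknowns of the system and one further name $Y$. The conjunctive query $\mathit{Tab}(g)$ has the registers as its existential variables, and has the following atoms:

- $B(g)$;
- $G(g,X)$ and $G(\mathbf 1,X)$ for each register $X$;
- $T(X,X_1,X_2,X_3,X_4)$ for each inclusion $X\supseteq\langle X_1,X_2,X_3,X_4\rangle$;
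- $T(\mathbf 1,g,g)$, $T(\mathbf 1,\mathbf 1,\mathbf 1)$, $T(\mathbf 0,g,\mathbf 1)$ and $T(\mathbf 0,\mathbf 1,\mathbf 0)$;
- $T(Y,g,\mathbf 0)$ and $T(g,V,Y)$.

Define also

$$
\begin{aligned}
\mathit{Link}(x)&=\exists g\;L(g,x),\mathit{Tab}(g),\\
\mathit{Rel}(p,x,y)&=\exists v\;\mathit{Link}(x),A(x,v),L(p,v),A(v,y),\mathit{Link}(y).
\end{aligned}
$$

Each occurrence of a query in a tgd is expanded with fresh variables. The two tgd's are

$$
\begin{aligned}
\xi_1:\quad&\mathit{Link}(x),A(v,x),L(q,v),G(q,p)\;\rightarrow\;\exists z\;L(p,z),A(x,z),\\[1mm]
\xi_2:\quad&T(p,q_1,q_2,q_3,q_4),\\
&\mathit{Rel}(q_1,u,x),\mathit{Rel}(q_2,u,w),\mathit{Rel}(q_3,u',x),\mathit{Rel}(q_4,u',w),\\
&A(w,y),\mathit{Link}(y),L(h,y),A(x,v),L(p,v)\;\rightarrow\;A(v,y).
\end{aligned}
$$

The next lemma is the one that copes with arbitrary instances. Its proof uses only the presence of atoms, so false table entries cannot affect it.

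**Lemma 6.** *Suppose that $H$ contains all positive integers. Let $K$ satisfy $\xi_1$ and $\xi_2$. Let $x_i,h_i,p_i$ $(i\ge0)$ be elements of $K$, with the $h_i$ and $p_i$ drawn from a finite set, such that*

$$A(x_i,x_{i+1}),\quad L(h_i,x_i),\quad \mathit{Tab}(h_i),\quad L(p_i,x_i)$$

*hold for all $i$. Then there are $j\le i$ with $p_j=p_{i+1}$, and a match of the body of $\xi_2$ that sends $(h,v,y)$ to $(p_j,x_i,x_j)$.*

*Proof:* Colour the index $a$ by $(h_{a+1},p_{a+2})$. Every interval longer than the number of colours contains a repeated colour. So there are a colour $(g,p)$ and an $n\ge1$ such that, for infinitely many $a$, both $a$ and $a+n$ have colour $(g,p)$. Call these indices $a$ *good*.

Fix a match of $\mathit{Tab}(g)$, and denote the image of each register by the name of the register. Write $q(i,j)$ for $\mathit{Rel}(q,x_i,x_j)$. Then $g(a,a+2)$ holds for every good $a$.

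Call $i$ *ready* if, for each register $X$, the element $x_i$ has an $A$-successor labelled $X$. By $\xi_1$ and the atoms $G(g,X)$, the index $a+2$ is ready when $a$ is good. By $\xi_1$ and the atoms $G(\mathbf 1,X)$, the index $j$ is ready when $\mathbf 1(i,j)$ holds for some $i$. For a ready $i$ and a register $X$, the tgd $\xi_2$ gives

$$T(X,q_1,q_2,q_3,q_4),\;q_1(u,i),\;q_2(u,j),\;q_3(u',i),\;q_4(u',j)\;\Longrightarrow\;X(i,j+1).\tag{7}$$

We apply (7) to the four atoms of $\mathit{Tab}$ that define $\mathbf 1$ and $\mathbf 0$.

- The atom $T(\mathbf 1,g,g)$ yields $\mathbf 1(a+2,a+3)$ for good $a$.
- The atom $T(\mathbf 1,\mathbf 1,\mathbf 1)$ leads from $\mathbf 1(i,i+1)$ to $\mathbf 1(i+1,i+2)$. So all large $i$ are ready and satisfy $\mathbf 1(i,i+1)$.
- The atom $T(\mathbf 0,g,\mathbf 1)$ yields $\mathbf 0(a+2,a+2)$ for large good $a$.
- The atom $T(\mathbf 0,\mathbf 1,\mathbf 0)$ then yields $\mathbf 0(i,i)$ for all large $i$.

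For each unknown $X$ let

$$\widetilde X=\{d\in\mathbb Z: X(i,i+d)\text{ holds for all large }i\}.$$

We have just seen that $0\in\widetilde{\mathbf 0}$ and $1\in\widetilde{\mathbf 1}$. Consider an inclusion $X\supseteq\langle X_1,X_2,X_3,X_4\rangle$, and let $d=d_2-d_1=d_4-d_3$ with $d_l\in\widetilde X_l$. Applying (7) with $u=i-d_1$, $u'=i-d_3$ and $j=i+d$ shows that $d+1\in\widetilde X$. The sets $\widetilde X$ thus form a solution, and they contain the least one. In particular $n-2\in\widetilde V$.

Take a large good $a$, and put $b=a+n$. Then $V(a+2,b)$ holds, and the atom $T(Y,g,\mathbf 0)$ gives $Y(a+2,a+1)$. Also $x_{b+1}$ has label $g$, and $x_{a+2}$ has label $p$. So the body of $\xi_2$ has a match that uses $T(g,V,Y)$, with

$$u=u'=y=x_{a+2},\quad x=x_b,\quad w=x_{a+1},\quad v=x_{b+1},\quad h=p .$$

Since $p_{a+2}=p_{b+2}=p$, the indices $j=a+2$ and $i=b+1$ are as required. ∎

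When $H$ is finite we shall need a model with an unfolded chain. Choose $n\ge1$ above all members of $H$. Let $r$ range over the residues modulo $n$, and let $i,j$ range over $\mathbb Z$. The structure $K_n$ has *labels* $g_r$ and $X^r$, and *nodes* $x_i$ and $v_{i,X,r}$, where $X$ is a register. Its atoms are

- the atoms of $\mathit{Tab}(g_r)$, with $X^r$ in place of each register $X$;
- $G(g_r,g_{r+2})$;
- $L(g_{i\bmod n},x_i)$ and $A(x_i,x_{i+1})$;
- $L(X^r,v_{i,X,r})$ and $A(x_i,v_{i,X,r})$;
- $A(v_{i,X,r},x_j)$, when $X$ is an unknown whose value contains $j-i$;
- $A(v_{i,Y,r},x_{i-1})$, when $i-1\equiv r$.

**Lemma 7.** *The structure $K_n$ satisfies $\xi_1$ and $\xi_2$, and both bodies have matches in it.*

*Proof:* The query $\mathit{Link}$ holds exactly for the $x_i$. Also, $\mathit{Rel}(g_r,x_i,x_j)$ holds exactly when $i+1\equiv r$ and $j=i+2$. The atoms $G(g_r,g_{r+2})$ and $T(\mathbf 1^r,g_r,g_r)$ therefore extend to matches of the two bodies.

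Consider a match of the body of $\xi_1$ with $x=x_i$. If $p=X^r$, then $v_{i,X,r}$ satisfies the head. If $p=g_{r+2}$, then $q=g_r$ and $v=x_{i-1}$, so $x_{i+1}$ satisfies it.

For $\xi_2$ we distinguish cases by the $T$-atom used.

*The atom does not contain $Y$.* Assign the value $\{2\}$ to $g$. Each such atom then expresses a true inclusion between values. Hence the required atom $A(v,y)$ is present.

*The atom is $T(Y^r,g_r,\mathbf 0^r)$.* Then $u=w=x_a$ with $a+1\equiv r$. So $x=x_{a+2}$ and $y=x_{a+1}$, and the required atom is present.

*The atom is $T(g_r,V^r,Y^r)$.* Let $u=x_a$ and $x=x_b$. The conditions on $Y^r$, on $V^r$ and on the label of $v$ give $a-1\equiv r$, $b-a+2\in H$ and $b+1\equiv r$. So $H$ contains a multiple of $n$, which is impossible. ∎

**Three encodings.** We now remove $B$, $G$ and $T$, and pass to the schemas of Theorem 5. Given a binary relation $E$, let the conjunctive query $C_\ell(u)$ say that $u$ lies on a closed directed $E$-walk of length $\ell$. Assign the numbers $\ell_B=15$, $\ell_G=16$ and $\ell_T=17$. For $P\in\{B,G,T\}$, define $P(a_1,\dots,a_s)$ by

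$$\exists t,t_1,\dots,t_s\;\;C_{\ell_P}(t)\wedge\bigwedge_{j=1}^{s}\big(E(t,t_j)\wedge C_{9+j}(t_j)\wedge E(t_j,a_j)\wedge C_9(a_j)\big).\tag{8}$$

The relations $E$, $L$ and $A$, and the two heads, depend on the encoding.

*Encoding 1.* The schema is $\{L,A\}$, and $E$ is $L$. The heads are those of $\xi_1$ and $\xi_2$.

*Encoding 2.* The schema is $\{R\}$. Both $E(a,b)$ and $L(a,b)$ are $\exists u\,R(a,u,b)$, and $A(a,b)$ is $\exists u\,R(u,a,b)$. The heads are $\exists z\,R(p,x,z)$ and $R(h,v,y)$.

*Encoding 3.* The schema is $\{E\}$. Put

$$
\begin{aligned}
\mathit{Tri}(a)&=\exists s,s'\;E(a,s),E(s,s'),E(a,s'),\\
\widehat L(a,b)&=\exists s\;E(a,s),E(b,s),\\
\widehat A(a,b)&=\exists s,s',s''\;E(a,s),E(b,s''),E(s'',s'),E(s',s),\\
L(a,b)&=C_9(a),\mathit{Tri}(b),\widehat L(a,b),\\
A(a,b)&=\mathit{Tri}(a),\mathit{Tri}(b),\widehat A(a,b).
\end{aligned}
$$

The heads are $\exists z\,\mathit{Tri}(z),\widehat L(p,z),\widehat A(x,z)$, with nine atoms, and $\widehat A(v,y)$, with four.

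Fix one of the encodings. Let $\Sigma=\{\xi_1',\xi_2'\}$ have these heads, and the bodies obtained from $\xi_1$ and $\xi_2$ by substituting the definitions. For a structure $J$ over the schema of the encoding, let $J^\circ$ be the structure over $\{L,A,B,G,T\}$ that the definitions produce. Three properties follow directly from the definitions.

- A homomorphism $J\to J'$ is also a homomorphism $J^\circ\to J'^\circ$.
- The matches of the body of $\xi'_l$ in $J$ restrict to exactly the matches of the body of $\xi_l$ in $J^\circ$.
- If $J$ satisfies $\Sigma$, then $J^\circ$ satisfies $\xi_1$ and $\xi_2$. In Encoding 3, the conditions $C_9$ and $\mathit{Tri}$ on frontier variables are supplied by the bodies.

**Lemma 8.** *If $H$ contains all positive integers, then every instance $I$ has a universal model with $\Sigma$.*

*Proof:* Let $K=\mathit{Ch}(I,\Sigma)$. Write $z(p,x)$ for the null created for $z$ when $\xi_1'$ is fired on $(p,x)$. Call these nulls and the elements of $I$ *principal*. We begin with two observations.

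*The arguments of $B$ and $G$ in $K^\circ$ lie in $\mathit{dom}(I)$.* By (8), it suffices to see that closed $E$-walks stay in $\mathit{dom}(I)$. In Encodings 1 and 2, the source of each new $E$-edge is already the source of an $E$-edge in the match of the body. So no new null has an outgoing $E$-edge. In Encoding 3, the edges added by a firing end in nulls created by that firing, and they form no cycle.

*All frontier values are principal.* Only Encoding 3 has other elements, and there we argue by induction along the chase. As long as all frontier values have been principal, each non-principal null has at most one outgoing edge, and the end of that edge has no loop. Such a null satisfies neither $\mathit{Tri}$ nor $C_9$. The bodies require one of these of each frontier variable.

Make $x$ the parent of $z(p,x)$. By the two observations, the principal elements form a finitely branching forest whose roots are the elements of $I$. Call $z(p,x)$ *redundant* if there is a null $y_0=z(p,x')$ such that

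- $y_0$ is $x$ or an ancestor of $x$, and
- some match of the body of $\xi_2$ in $K^\circ$ sends $(h,v,y)$ to $(p,x,y_0)$.

Call a principal element *kept* if neither it nor any of its ancestors is redundant.

Let $x_0,x_1,\dots$ be the elements after the root on an infinite branch, and let $p_i$ be the label with which $x_i$ was created. Each $x_i$ has a child, so $\mathit{Link}(x_i)$ holds in $K^\circ$, with some label $h_i$. All $h_i$ and $p_i$ lie in $\mathit{dom}(I)$. Lemma 6 applies to $K^\circ$ and shows that some $x_{i+1}$ is redundant. By König's lemma, only finitely many elements are kept.

Let $U$ consist of $I$ and the heads of the following firings:

- the firings of $\xi_1'$ for which $z(p,x)$ is kept;
- the firings of $\xi_2'$ whose frontier values are all kept.

Then $U$ is finite, $I\subseteq U\subseteq K$, and all principal elements of $U$ are kept. It remains to show that $U$ satisfies $\Sigma$.

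A match of a body in $U$ is also a match in $K$, and its frontier values are kept. So $U$ satisfies $\xi_2'$. It also satisfies $\xi_1'$ at $(p,x)$ if $z(p,x)$ is kept. Otherwise $z(p,x)$ is redundant, since $x$ is kept. Its witness $y_0$ is then kept. Hence $U$ contains the atoms created together with $y_0$, and also the head of $\xi_2'$ for $(h,v,y)=(p,x,y_0)$. In each of the three encodings, these atoms satisfy the head of $\xi_1'$ at $(p,x)$ with $z=y_0$. ∎

**Lemma 9.** *If $H$ is finite, then there is an instance in which both bodies of $\Sigma$ have matches and which has no universal model with $\Sigma$.*

*Proof:* We first encode the $B$-, $G$- and $T$-atoms of $K_n$ in a finite digraph $\mathcal D$. Put each label on a cycle of its own, of length 9. For each atom $P(a_1,\dots,a_s)$, add new vertices $t,t_1,\dots,t_s$ and the edges $t\to t_j\to a_j$. Put each of these vertices on a cycle of its own, of the length that (8) prescribes.

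The cycles just added are disjoint, and $\mathcal D$ has no other directed cycles. None of the numbers $9,\dots,17$ divides another. So (8) defines in $\mathcal D$ exactly the $B$-, $G$- and $T$-atoms of $K_n$.

Next we define a structure $J$, according to the encoding.

1. Take the $L$- and $A$-atoms of $K_n$, and $L(a,b)$ for each edge $(a,b)$ of $\mathcal D$.
2. Take $R(h,x,y)$ whenever $L(h,y)$ and $A(x,y)$ are in $K_n$. Take $R(a,\ast,b)$ for each edge $(a,b)$ of $\mathcal D$, where $\ast$ is a new element.
3. Take $\mathcal D$. Add a copy of $\mathit{Tri}$ for each node, a copy of $\widehat L$ for each $L$-atom of $K_n$, and a copy of $\widehat A$ for each $A$-atom. All copies have fresh inner vertices.

No $E$-edge outside $\mathcal D$ leads into $\mathcal D$ or lies on a cycle. Thus $J^\circ$ and $K_n$ agree on $B$, $G$ and $T$.

In Encoding 3 they also agree on $L$ and $A$. There are no loops, and the only triangles are the copies of $\mathit{Tri}$, so $\mathit{Tri}$ holds exactly for the nodes. A node shares a successor with a vertex of $\mathcal D$ only in a copy of $\widehat L$. A directed path of length three from a node ends in the vertex $s$ of a copy of $\widehat A$, and the only node with an edge to $s$ is the first argument of that copy.

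In Encodings 1 and 2, the structure $J^\circ$ contains $K_n$, since every node has a label and an $A$-predecessor. Its additional atoms have the form $L(a,b)$ or $A(\ast,b)$, with $b$ a vertex of $\mathcal D$. No match of either body uses them, for two reasons. First, the first argument of every $A$-atom in a body is required to have a label, and $\ast$ has none. Second, the second argument of every $L$-atom in a body occurs in an $A$-atom, and is therefore a node.

In all three cases, Lemma 7 now shows that $J$ satisfies $\Sigma$. Choose a finite $I\subseteq J$ such that $I^\circ$ contains

- a match of each body;
- all $B$-, $G$- and $T$-atoms of $K_n$;
- the atoms $L(g_0,x_0)$, $L(g_{1\bmod n},x_1)$ and $A(x_0,x_1)$.

We regard the elements of $I$ as constants.

Suppose that $U$ is a universal model of $I$ and $\Sigma$, and let $e:U\to J$ be a homomorphism. Start from $y_0=x_0$ and $y_1=x_1$. Using $\xi_1$ and the atoms $G(g_r,g_{r+2})$, we find elements $y_i$ such that $U^\circ$ contains $L(g_{i\bmod n},y_i)$ and $A(y_i,y_{i+1})$ for all $i\ge0$.

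In $J^\circ$, each $e(y_i)$ has the label $g_{i\bmod n}$ and has an $A$-successor, so it is one of the $x_j$. By induction, $e(y_i)=x_i$. The $y_i$ are thus pairwise distinct, which contradicts the finiteness of $U$. ∎

*Proof of Theorem 5:* The upper bound was noted in Section 2. For the lower bound, let $\xi$ be the conjunction of $\xi_1'$ and $\xi_2'$. It is computable from $M$, and under Encodings 1, 2 and 3 it has the form required in parts 1, 2 and 3, respectively.

If $M$ halts on infinitely many inputs, then by Lemmas 5, 8 and 1 every instance has a universal model with $\xi$. Otherwise, by Lemmas 5, 9 and 1, some instance has none. By Theorem 1, $\xi\in\mathsf{CT}^{\mathsf{core}}_{\forall\forall}$ if and only if $M$ halts on infinitely many inputs. ∎
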